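# Sylvester's criterion for linear transformations on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Sylvester's criterion, a real symmetric matrix whose principal minors are all positive is positive definite. Gowda, Sznajder, and Tao defined principal minors for a linear transformation on a Euclidean Jordan algebra and observed that the criterion can fail for the Lorentz cone. In this article, we determine the algebras on which it holds for all self-adjoint transformations. They are those in which every simple summand has odd rank and is not isomorphic to $\mathcal S^3$, where $\mathcal S^n$ is the algebra of $n\times n$ real symmetric matrices. On a simple algebra other than $\mathcal S^3$ and $\mathcal S^4$, we show that a self-adjoint transformation has positive principal minors if and only if its determinant is positive and its quadratic form is positive at all nonzero singular elements. On these algebras, the possible numbers of negative eigenvalues of such a transformation are exactly the even integers up to a bound of Radon–Hurwitz type. The proofs use characteristic classes.

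## 1. Introduction

For a real symmetric $n\times n$ matrix $M$, the following conditions are equivalent:

1. Every principal minor of $M$ is positive.
2. $M$ is positive definite.
3. If $x_i(Mx)_i\le 0$ for all $i$, then $x=0$.
4. Every linear complementarity problem with matrix $M$ has exactly one solution.

The equivalence of (1) and (2) is Sylvester's criterion; for the others, see [7].

Gowda, Sznajder, and Tao [14] extended all four conditions to a linear transformation $L$ on a Euclidean Jordan algebra $V$. The extensions are called the positive principal minor (positive **PM**) property, strong monotonicity, the **P**-property, and the **GUS**-property. A principal minor is now the determinant of the compression of $L$ to the span of a face of the symmetric cone. For self-adjoint $L$, they proved that the last three properties remain equivalent and imply the first. They also showed that the first is strictly weaker for Lorentz cones of odd dimension. Principal subtransformations on $\mathcal S^n$ had appeared in [12]. They were studied further in connection with cone automorphisms in [13], and with Lipschitz continuity of solution maps in [3].

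We ask *on which algebras Sylvester's criterion is true*, meaning that every self-adjoint transformation with the positive **PM**-property is strongly monotone. To our knowledge, this has not been considered for simple algebras of rank three or more. It is different from the familiar criterion for an *element* of $V$ to lie in the interior of the cone.

One might expect the criterion to fail whenever the cone is nonpolyhedral. The classical proof uses the fact that adding a row and a column creates at most one negative eigenvalue. In a Jordan algebra, passing to the next larger face adds several dimensions, so negative eigenvalues could arrive in pairs without being noticed by any determinant. Nevertheless, we prove the following.

* Sylvester's criterion holds on $V$ if and only if every simple summand of $V$ has odd rank and is not isomorphic to $\mathcal S^3$ (Theorem 14). Thus it holds on $\mathcal S^5,\mathcal S^7,\dots$, on the complex and quaternion Hermitian matrices of odd order, and on the exceptional algebra.
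* If $V$ is simple and is not $\mathcal S^3$ or $\mathcal S^4$, then a self-adjoint $L$ has positive proper principal minors if and only if $\langle L(x),x\rangle>0$ for all nonzero singular $x$ (Theorem 11). Both exceptions are necessary.
* On these same algebras, we find all possible numbers of negative eigenvalues of a self-adjoint $L$ with the positive **PM**-property (Theorem 13).
* Without self-adjointness, the positive **PM**-property implies the **P**-property only when the cone is polyhedral (Theorem 15).

The reason for the first three results is topological. In a simple algebra, the faces of a given rank form a connected manifold. At the first rank where negative eigenvalues appear, their eigenspaces form a vector bundle over this manifold, and characteristic classes show that the bundle can almost never exist. Eigenbundles have been used to study linear families of symmetric matrices in [2,9], and the simplest case of our bundle problem is related to the splitting problem for projective spaces treated in [10].

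Section 2 contains definitions, examples, and the known results that we use. Section 3 collects some preliminary facts about principal minors. The topological obstruction is proved in Section 4 and applied to proper principal minors in Section 5. In Section 6, we count negative eigenvalues and settle Sylvester's criterion. Section 7 treats transformations that are not self-adjoint.

## 2. Euclidean Jordan algebras and vector bundles

### 2.1. Euclidean Jordan algebras

Our reference for this subsection is [8]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and cone of squares $K$. Every $x\in V$ has a spectral decomposition $x=\sum_1^r\lambda_ie_i$ with respect to a Jordan frame. The eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ depend continuously on $x$. The *rank* of $x$ is the number of its nonzero eigenvalues. We call $x$ *invertible* if its rank is $r$, and *singular* otherwise.

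For a nonzero idempotent $c$, put
$$V_c:=\{x\in V: c\circ x=x\}.$$
This is a Euclidean Jordan algebra with unit $c$ and cone of squares $K\cap V_c$, and its rank is the rank of $c$. Each nonzero $x$ lies in $V_c$ for an idempotent $c$ of the same rank as $x$, namely its *support* $\sum_{\lambda_i\neq0}e_i$.

Every Euclidean Jordan algebra is a direct sum of simple ones. Up to isomorphism, the simple algebras are:

* $\mathbb R$, of rank one;
* the Lorentz algebras $\mathcal L^n=\mathbb R\times\mathbb R^{n-1}$, $n\ge3$, of rank two, in which $(x_0,\bar x)$ has eigenvalues $x_0\pm\|\bar x\|$;
* the algebras $\operatorname{Herm}(r,\mathbb F)$ of Hermitian matrices of order $r\ge3$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and the exceptional algebra $\operatorname{Herm}(3,\mathbb O)$.

We write $\mathcal S^r,\mathcal H_r,\mathcal Q_r,\mathcal O_3$ for these matrix algebras, and put $d:=\dim_{\mathbb R}\mathbb F$.

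When $V$ is simple, the set $\mathcal J_k$ of idempotents of rank $k$ is a compact connected manifold. For $\mathbb F\ne\mathbb O$, taking ranges identifies $\mathcal J_k$ with the Grassmannian $\operatorname{Gr}_k(\mathbb F^r)$. In $\operatorname{Herm}(3,\mathbb F)$, including the case $\mathbb F=\mathbb O$, the manifold $\mathcal J_1$ is the projective plane $\mathbb FP^2$.

### 2.2. Principal minors

**Definition 1** [14]. Let $L:V\to V$ be linear, let $c$ be a nonzero idempotent, and let $P_c$ be the orthogonal projection onto $V_c$. The map
$$L[c]:=P_cL|_{V_c}$$
is a *principal subtransformation* of $L$. Its determinant is a *principal minor* of $L$, whose *order* is the rank of $c$. The minor is *proper* if $c\neq e$. If all principal minors are positive, $L$ has the *positive* **PM**-*property*.

We call $L$ *strongly monotone* if $\langle L(x),x\rangle>0$ for all $x\ne0$. Such a transformation has positive determinant, and its principal subtransformations are again strongly monotone. We say that $L$ has the **P**-*property* if $x=0$ is the only element such that $x$ and $L(x)$ have a common Jordan frame and $x\circ L(x)\in-K$. The other properties named in the next theorem are defined in [14]; we shall not need their definitions.

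**Theorem 2** [14, Theorems 11, 21, and 23].

(a) *If $L$ has the* **P**-*property, then its real eigenvalues are positive.*

(b) *For self-adjoint $L$, strong monotonicity and the order* **P**, *Jordan* **P**, **P**, **GUS**, *and Lipschitzian* **GUS** *properties are all equivalent.*

(c) *If $K$ is polyhedral, then the* **P**-*property and the positive* **PM**-*property are equivalent.*

For self-adjoint $L$, we use throughout the notation
$$b(x,y):=\langle L(x),y\rangle,\qquad q(x):=b(x,x),$$
and we let $\nu(L)$ be the number of negative eigenvalues of $L$, counted with multiplicity. Since $L[c]$ represents the restriction of $q$ to $V_c$,
$$\det L[c]>0\iff q|_{V_c}\text{ is nondegenerate and has even negative index}.\tag{2.1}$$
The right side does not involve the inner product. Hence our questions about self-adjoint transformations depend only on the isomorphism class of $V$, and on matrix algebras we may use the trace inner product.

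**Example 1** [14, Example 2.3]. On $\mathcal L^n$ with $n$ odd, the map $(x_0,\bar x)\mapsto(2x_0,-\bar x)$ has the positive **PM**-property and has $n-1$ negative eigenvalues.

The next example is responsible for the exceptions in our theorems.

**Example 2.** Let $J$ be a real $4\times4$ matrix with $J^{\mathrm T}=-J$ and $J^2=-I$. Define a self-adjoint transformation on $\mathcal S^4$ by
$$L(X)=2\operatorname{tr}(X)I+6JXJ^{\mathrm T}-X.$$
With $J_c:=cJc$, we have
$$L[c](X)=2\operatorname{tr}(X)c+6J_cXJ_c^{\mathrm T}-X.$$

*Order one.* Here $J_c=0$, and the minor is $1$.

*Order two.* On the range of $c$, the map $J_c$ is a real number $\tau$ times a rotation through a right angle. So $L[c]$ has the eigenvalue $3+6\tau^2$ on $\mathbb Rc$, and the double eigenvalue $-1-6\tau^2$ on the matrices of trace zero.

*Order three.* Write $c=I-vv^{\mathrm T}$ with $\|v\|=1$. Then $c=c'+c''$, where $c'$ projects onto the $J$-invariant plane $\{v,Jv\}^\perp$ and $c''$ projects onto $\mathbb RJv$. Note that $J_c(Jv)=0$. Hence $L[c]$ has the double eigenvalue $-7$ on the trace zero part of $V_{c'}$, and the double eigenvalue $-1$ on the off-diagonal block. On the remaining plane,
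$$L[c](c')=9c'+4c'',\qquad L[c](c'')=2c'+c''.$$
This block has determinant $1$ and trace $10$. Thus the minor is $49$ and $\nu(L[c])=4$.

*Order four.* The fixed space of the involution $X\mapsto JXJ^{\mathrm T}$ consists of the symmetric matrices commuting with $J$, and has dimension four. So the eigenvalues of $L$ are $13$, $5$, and $-7$, with multiplicities $1$, $3$, and $6$.

Therefore $L$ has the positive **PM**-property and $\nu(L)=6$. Taking $L[c]$ with $c$ of rank three gives a self-adjoint transformation on $\mathcal S^3$ with the positive **PM**-property and four negative eigenvalues. In both cases, every principal subtransformation of order two is indefinite.

### 2.3. Subspaces of invertible elements

Let $h(V)$ be the largest dimension of a subspace of $V$ whose nonzero elements are all invertible.

**Lemma 3.** *Let $W$ be such a subspace, with $\dim W\ge2$, in an algebra of rank $m$. Then $m$ is even, and every nonzero element of $W$ has $m/2$ positive and $m/2$ negative eigenvalues.*

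**Proof.** The number of positive eigenvalues is locally constant on the connected set $W\setminus\{0\}$. So it is the same for $x$ and $-x$. □

Thus $h(V)=1$ when the rank is odd. Also $h(\mathcal L^n)=n-1$, as the hyperplane $x_0=0$ shows. For the other simple algebras, we need the Radon–Hurwitz function. Put $\rho(n)=8i+2^j$ when $n$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, and put $\rho(n)=0$ when $n$ is not an integer.

**Theorem 4** (Adams, Lax, and Phillips [1]). *If $r$ is an odd multiple of $2^l$ with $l\ge1$, then*
$$h(\mathcal S^r)=\rho(r/2)+1,\qquad h(\mathcal H_r)=2l+1,\qquad h(\mathcal Q_r)=\rho(r/4)+5.$$

In particular, $h(V)\ge2$ for every simple algebra of even rank.

### 2.4. Vector bundles

By the *dimension* of a vector bundle we mean the dimension of its fibres. If a continuous self-adjoint endomorphism of a Euclidean vector bundle over a connected base is invertible in each fibre, then its positive and negative spectral subspaces form subbundles. We use the basic properties of Stiefel–Whitney, Euler, and Chern classes [15], together with four standard facts.

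**(T1)** If $\pi:Y\to B$ is the sphere bundle of a real bundle of dimension $\nu$, there is an exact (Gysin) sequence
$$H^{j-\nu}(B)\to H^j(B)\xrightarrow{\ \pi^*\ }H^j(Y)\to H^{j-\nu+1}(B).$$
The coefficients are $\mathbb Z_2$, or $\mathbb Q$ if the bundle is oriented. In the latter case, the first map is multiplication by the Euler class [15, §12].

**(T2)** We have $H^*(\mathbb FP^2;\mathbb Z_2)=\mathbb Z_2[u]/(u^3)$ with $\deg u=d$. If two maps $f,g:Y\to\mathbb FP^2$ agree at no point, then
$$(f^*u)^2+(f^*u)(g^*u)+(g^*u)^2=0.$$
Indeed, the diagonal class is $u^2\times1+u\times u+1\times u^2$, and it vanishes on the complement of the diagonal [15, §11].

**(T3)** The ring $H^*(\operatorname{Gr}_3(\mathbb R^5);\mathbb Z_2)$ is generated by the classes $w_1,w_2,w_3$ of the tautological bundle. The only relation in degree at most three is $w_1^3=w_3$ [15, §7]. In particular, $H^1=\{0,w_1\}$, and $w_1w_2$ and $w_3$ are linearly independent.

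**(T4)** Let $N$ be an oriented real bundle of dimension $2k$ over a compact manifold $B$. Let $Y\to B$ be the associated bundle with fibre $SO(2k)/SO(2)^k$. On $Y$, the bundle $N$ becomes a sum of oriented plane bundles, and
$$H^*(Y;\mathbb Q)=H^*(B;\mathbb Q)\otimes_{\mathcal A}\mathbb Q[y_1,\dots,y_k],\qquad\deg y_i=2.$$
Here $\mathcal A=H^*(BSO(2k);\mathbb Q)$ is a graded polynomial ring, which maps to $H^*(B;\mathbb Q)$ by the characteristic classes of $N$. The ring $\mathbb Q[y_1,\dots,y_k]$ is a finitely generated free $\mathcal A$-module [4].

## 3. Preliminary results on principal minors

The first lemma is our tool for constructing examples.

**Lemma 5.** *Let $W$ be a subspace of $V$. Let $M:W\to W$ be linear, with $\langle M(w),w\rangle>0$ for every nonzero singular $w\in W$. Then, for large $t>0$, the transformation $L=M\oplus tI$ on $W\oplus W^\perp$ satisfies $\langle L(x),x\rangle>0$ for every nonzero singular $x\in V$. If also $\det M>0$, then $L$ has the positive* **PM**-*property.*

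**Proof.** If the first assertion fails, there are numbers $t_j\to\infty$ and singular unit vectors $w_j+z_j$, with $w_j\in W$ and $z_j\in W^\perp$, such that
$$\langle M(w_j),w_j\rangle+t_j\|z_j\|^2\le0.$$
Then $z_j\to0$. A limit point of $(w_j)$ is a singular unit vector $w\in W$ with $\langle M(w),w\rangle\le0$, a contradiction.

For $c\ne e$, all elements of $V_c$ are singular in $V$. So $L[c]$ is strongly monotone and has positive determinant. Finally, $\det L=t^{\dim W^\perp}\det M$. □

The next lemma adapts a standard argument for copositive matrices; see [6].

**Lemma 6.** *Suppose that $L$ is self-adjoint and that its principal minors of order at most $k$ are positive. Then $q(x)>0$ for every nonzero $x\in K$ of rank at most $k$.*

**Proof.** Let $x$ be a counterexample of least rank, with support $c$. By (2.1), the negative index of $q$ on $V_c$ is at least two. So there is $y\in V_c$ with $q(y)<0$ and $b(x,y)=0$. Such a $y$ is not a multiple of $x$. For all real $t$, we thus have $x+ty\neq0$ and
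$$q(x+ty)=q(x)+t^2q(y)\le0.$$
The cone $K\cap V_c$ contains no line, so some $x+ty$ lies on its boundary in $V_c$. This is a counterexample of smaller rank. □

**Proposition 7.** *Let $V$ be simple, and let $L$ be self-adjoint with positive principal minors of order $m$. Then $\nu(L[c])$ has a constant even value $\nu_m$ on $\mathcal J_m$, and the negative spectral subspaces $N_c$ of $L[c]$ form a vector bundle over $\mathcal J_m$. If $q$ is positive at all nonzero elements of rank less than $m$, then every nonzero element of $N_c$ is invertible in $V_c$.*

**Proof.** The projection $P_c(x)=2c\circ(c\circ x)-c\circ x$ depends continuously on $c$. So the spaces $V_c$ form a vector bundle, on which $L[c]$ is a continuous, invertible, self-adjoint endomorphism. The first assertions follow from (2.1) and the connectedness of $\mathcal J_m$. For the last one, a nonzero $x\in N_c$ has $q(x)<0$, and hence has rank $m$. □

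## 4. Bundles of invertible elements

**Definition 8.** Let $V$ be simple of rank $m+1\ge2$. A *bundle of invertible elements* for $V$ is a subbundle $N$ of $\mathcal J_m\times V$ such that, for every $c$, the fibre $N_c$ lies in $V_c$ and its nonzero elements are invertible in $V_c$.

The lines $\mathbb Rc$ always form such a bundle. When $m=2$, so do the spaces
$$Z_c:=\{x\in V_c:\operatorname{tr}x=0\},$$
which have dimension $d+1$. This number is even only for $\mathbb F=\mathbb R$. The main result of this section says that no other algebra has an even-dimensional example.

**Theorem 9.** *If a simple algebra $V$ has a bundle of invertible elements of even dimension $\nu\ge2$, then $V\cong\mathcal S^3$.*

The proof needs a lemma. In a single fibre, it amounts to the well-known neutrality of the nonreal spectral subspaces of a Hermitian pencil [11].

**Lemma 10.** *Let $E$ be a Hermitian complex vector bundle. Let $\Pi$ be an oriented real plane bundle of Hermitian endomorphisms of $E$ whose nonzero elements are all invertible. Then there are a complex bundle $E_1$ and a complex line bundle $\Lambda$ such that*
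$$E\cong E_1\oplus(\Lambda\otimes E_1).$$

**Proof.** Give $\Pi$ a metric. In a fibre, choose a positively oriented orthonormal basis $A_1,A_2$, and put $T=A_1^{-1}A_2$. By hypothesis, $T$ has no real eigenvalue. Let $E_1$ be the sum of the generalized eigenspaces of $T$ for the upper half-plane.

Rotating the basis through an angle $\theta$ replaces $T$ by
$$(\cos\theta\,I+\sin\theta\,T)^{-1}(-\sin\theta\,I+\cos\theta\,T).$$
This Möbius transformation preserves both half-planes, so $E_1$ is unchanged. Since spectral projections vary continuously, $E_1$ is a subbundle of $E$. The same rotation multiplies $A_1-iA_2$ by $e^{i\theta}$. Hence $\Lambda:=\mathbb C(A_1-iA_2)$ is a well-defined line subbundle of $\operatorname{End}(E)$.

Now $A_1TA_1^{-1}=T^*$. So $A_1E_1$ is the spectral subspace of $T^*$ for the upper half-plane, and this subspace is $E_1^\perp$. The eigenvalues of $I-iT$ on $E_1$ have positive real part. Therefore $A_1-iA_2=A_1(I-iT)$ maps $E_1$ bijectively onto $E_1^\perp$. Evaluation gives an isomorphism $\Lambda\otimes E_1\cong E_1^\perp$. □

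**Proof of Theorem 9.** Let $V$ have rank $m+1$, let $N$ be the given bundle, and put $B=\mathcal J_m$. By Lemma 3, $m$ is even, and every nonzero element of $N_c$ has $m/2$ eigenvalues of each sign. In particular, $V=\operatorname{Herm}(m+1,\mathbb F)$, and the map $c\mapsto e-c$ identifies $B$ with $\mathbb FP^m$. We must exclude three cases.

*Case 1: $m=2$ and $\mathbb F\neq\mathbb R$.* Here $d\in\{2,4,8\}$ and $B$ is simply connected. Since $c\notin N_c$, the map $x\mapsto x-\frac12\operatorname{tr}(x)c$ embeds $N$ as a subbundle $N'$ of $Z$. As $\nu$ is even, $\nu\le d$.

We construct a map $\pi:Y\to B$ such that $\pi^*Z$ has a nowhere zero section $z$, and $\pi^*$ is bijective on $\mathbb Z_2$-cohomology in degrees $d$ and $2d$.

* If $\nu=d$, the orthogonal complement of $N'$ in $Z$ is a real line bundle, which is trivial. We take $Y=B$.
* If $\nu<d$, we take the sphere bundle of $N'$ with its tautological section. For $j=d,2d$, neither $j-\nu$ nor $j-\nu+1$ is a multiple of $d$. So (T1) gives the bijectivity.

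For $y\in Y$, put $c=\pi(y)$. The eigenvalues of $z(y)$ in $V_c$ are $\pm\lambda$ with $\lambda>0$. Thus
$$f(y):=e-c,\qquad g(y):=\tfrac12\big(c+\lambda^{-1}z(y)\big)$$
are orthogonal primitive idempotents. They define continuous maps $Y\to\mathbb FP^2$ that agree nowhere.

By the choice of $Y$, we have $H^d(Y;\mathbb Z_2)=\{0,f^*u\}$ and $(f^*u)^2\neq0$. Whether $g^*u$ is $0$ or $f^*u$, the relation in (T2) gives $(f^*u)^2=0$. This is a contradiction.

*Case 2: $m\ge4$ and $\mathbb F=\mathbb R$.* Pull $N$ back to the unit sphere $\mathbb S^m$ by $v\mapsto I-vv^{\mathrm T}$. Its elements become self-adjoint endomorphisms of the tangent bundle $T\mathbb S^m$. By Theorem 4,
$$\nu\le\rho(m/2)+1\le m/2+1<m.$$

We construct a simply connected $Y$ and a map $\pi:Y\to\mathbb S^m$ such that $\pi^*N$ has a nowhere zero section, and $\pi^*$ is bijective on rational cohomology in even degrees.

* If $\nu=2$, then $N$ is trivial because $\pi_{m-1}(O(2))=0$. We take $Y=\mathbb S^m$.
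* If $\nu\ge4$, we take the sphere bundle of $N$, whose base and fibre are simply connected. The Euler class of $N$ lies in $H^\nu(\mathbb S^m;\mathbb Q)=0$, and $\mathbb S^m$ has no cohomology in odd degrees. So (T1) gives the bijectivity.

The positive and negative spectral subspaces of the section give a splitting
$$\pi^*T\mathbb S^m=E_+\oplus E_-$$
into orientable bundles of dimension $m/2$. The rational Euler class of $E_+$ is zero. If $m/2$ is odd, this holds for every oriented bundle of that dimension. If $m/2$ is even, it holds because $H^{m/2}(Y;\mathbb Q)=0$.

By multiplicativity, the rational Euler class of $\pi^*T\mathbb S^m$ is zero. But $\pi^*$ is injective in degree $m$, and $\mathbb S^m$ has Euler characteristic $2$. This is a contradiction.

*Case 3: $m\ge4$ and $\mathbb F=\mathbb C$ or $\mathbb H$.* Put $\delta=d/2$. The ranges of the idempotents $c\in B$ form a complex bundle $E$ of dimension $n=\delta m$. Nonzero elements of $N$ act on $E$ as invertible Hermitian endomorphisms.

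We have $H^*(B;\mathbb Q)=\mathbb Q[u]/(u^{m+1})$ with $\deg u=2\delta$. We choose the generator $u$ so that the tautological $\mathbb F$-line bundle $E^\perp$ has total Chern class $1-u$. Then $E$ has total Chern class $1+u+\dots+u^m$, and its Chern polynomial is
$$\sum_{i=0}^n\mathrm c_i(E)\,t^{n-i}=\sum_{j=0}^mu^jt^{\delta(m-j)}.$$

Since $B$ is simply connected, $N$ is orientable. Take $Y\to B$ as in (T4), with $2k=\nu$, and apply Lemma 10 to one of the plane summands of $N$ over $Y$. Let $f$ be the Chern polynomial of $E_1$, which is monic of degree $n/2$, and let $y=\mathrm c_1(\Lambda)$. Then
$$\sum_{j=0}^mu^jt^{\delta(m-j)}=f(t)f(t+y)\quad\text{in }H^*(Y;\mathbb Q)[t].\tag{4.1}$$

We now turn (4.1) into an identity of complex polynomials. Since $\mathcal A$ is a polynomial ring, the map $\mathcal A\to\mathbb Q[u]/(u^{m+1})$ lifts to a graded homomorphism $\mathcal A\to\mathbb Q[u]$. Put
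$$\mathcal R:=\mathbb Q[u]\otimes_{\mathcal A}\mathbb Q[y_1,\dots,y_k].$$
By (T4), $\mathcal R$ is a nonzero finitely generated free $\mathbb Q[u]$-module, and $H^*(Y;\mathbb Q)=\mathcal R/(u^{m+1})$.

The quotient map is bijective in degrees less than $2\delta(m+1)$. All coefficients in (4.1) are homogeneous of degree at most $2\delta m$. So $f$ and $y$ lift to $\mathcal R$, and (4.1) holds in $\mathcal R[t]$.

The ring $\mathcal R/(u-1)$ is a nonzero finite dimensional commutative $\mathbb Q$-algebra, so it has a unital homomorphism to $\mathbb C$. Applying this homomorphism to (4.1), we obtain
$$\frac{t^{\delta(m+1)}-1}{t^\delta-1}=F(t)F(t+a),\tag{4.2}$$
where $a\in\mathbb C$ and $F\in\mathbb C[t]$ is monic of degree $n/2$.

The roots of the left side of (4.2) are simple and lie on the unit circle. Hence $a\ne0$, and each of the $n/2$ distinct roots $\zeta$ of $F$ satisfies
$$|\zeta|=|\zeta-a|=1.$$
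Two distinct circles meet in at most two points, so $n\le4$. Since $m\ge4$, this forces $\delta=1$ and $m=4$.

In that case, the two roots of $F$ are the two points of intersection, say $\zeta$ and $a-\zeta$. Then $-\zeta$ is a root of $F(t+a)$. By (4.2), both $\zeta$ and $-\zeta$ are fifth roots of unity, which is impossible. □

## 5. Positivity on singular elements

On $\mathcal L^n$, the proper principal minors of $L$ are positive exactly when $\langle L(x),x\rangle>0$ at all nonzero boundary points of the cone [14, Example 2.2]. Up to sign, these are the nonzero singular elements. For self-adjoint transformations, this description extends to all simple algebras but two.

**Theorem 11.** *Let $V$ be simple and not isomorphic to $\mathcal S^3$ or $\mathcal S^4$. For a self-adjoint $L:V\to V$, the following are equivalent:*

(i) *All proper principal minors of $L$ are positive.*

(ii) *$\langle L(x),x\rangle>0$ for every nonzero singular $x$.*

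*On $\mathcal S^3$ and on $\mathcal S^4$,* (i) *does not imply* (ii).

Theorem 9 leaves open the possibility that, on $\mathcal S^r$, negative eigenvalues first appear in order two. The following lemma deals with this by using the minors of order three.

**Lemma 12.** *Let $L$ be self-adjoint on $\mathcal S^r$, $r\ge3$, with positive principal minors of orders one, two, and three. If $\nu_2>0$, then $\nu_3=4$ and $r\le4$.*

**Proof.** For $c\in\mathcal J_2$, the space $V_c$ has dimension three. So $\nu_2=2$, and $q$ has positive index one on $V_c$. Consequently,
$$X,X'\in V_c,\quad q(X)>0,\quad q(X')>0\quad\Longrightarrow\quad b(X,X')\ne0.\tag{5.1}$$

Consider the odd continuous function
$$s(X):=b(X,X^2).$$
Suppose that $X$ has rank at most two and $q(X)>0$. Then $X$ and $X^2$ lie in a common $V_c$ with $c\in\mathcal J_2$, and $q(X^2)>0$ by Lemma 6. So (5.1) gives $s(X)\neq0$.

If moreover $X\in K$, then Lemma 6 shows that $q$ is positive on the whole segment from $X$ to $X^2$. By (5.1), $b(X,\cdot)$ keeps its sign on this segment. We have proved that
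$$\operatorname{rank}X\le2,\ q(X)>0\quad\Longrightarrow\quad s(X)\ne0,\ \text{ with } s(X)>0\text{ if }X\in K.\tag{5.2}$$

Now let $c\in\mathcal J_3$, so that $\dim V_c=6$. By Lemma 6, $q(c)>0$. Hence $q$ is nondegenerate on the hyperplane
$$\{X\in V_c:b(c,X)=0\}.$$
Its positive index there is $5-\nu_3$, which is odd and thus nonzero. Let $W_c$ be the positive spectral subspace of $q$ on this hyperplane. The spaces $W_c$ form a vector bundle over $\mathcal J_3$.

For nonzero $X\in W_c$, with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ in $V_c$, put
$$X^\flat:=X-\lambda_2c.$$
This matrix has rank at most two, and $q(X^\flat)=q(X)+\lambda_2^2q(c)>0$. Also $(-X)^\flat=-X^\flat$. By (5.2), the function $X\mapsto s(X^\flat)$ is odd, continuous, and nowhere zero on $W_c\setminus\{0\}$. This set is therefore disconnected. Hence $\dim W_c=1$, that is, $\nu_3=4$.

Let $X_c$ be the unique unit vector in $W_c$ with $s(X_c^\flat)>0$. It depends continuously on $c$. If its eigenvalues satisfied $\lambda_1=\lambda_2$, then $-X_c^\flat$ would lie in $K$, and (5.2) would give $s(X_c^\flat)<0$. So the largest eigenvalue of $X_c$ on the range of $c$ is simple. The corresponding eigenspaces form a line subbundle $\ell$ of the tautological bundle over $\operatorname{Gr}_3(\mathbb R^r)$.

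Suppose that $r\ge5$. Restrict to $\operatorname{Gr}_3(\mathbb R^5)$, and write the tautological bundle as $\ell\oplus\eta$. Then $w_3=w_1(\ell)w_2(\eta)$. By (T3), $w_1(\ell)$ is either $0$ or $w_1$. In the first case, $w_3=0$. In the second, $w_1(\eta)=0$ and $w_2(\eta)=w_2$, so $w_3=w_1w_2$. Both conclusions contradict (T3). □

**Proof of Theorem 11.** If (ii) holds, every proper principal subtransformation is strongly monotone, and (i) follows.

Suppose that (i) holds and (ii) fails. Let $m\le r-1$ be the least order with $\nu_m>0$. Then $q$ is positive at all nonzero elements of rank less than $m$. Since $\nu_1=0$, we have $m\ge2$ and $r\ge3$, so $V=\operatorname{Herm}(r,\mathbb F)$.

Restrict the bundle of Proposition 7 to the idempotents of rank $m$ in the upper left block $\operatorname{Herm}(m+1,\mathbb F)$. We get a bundle of invertible elements for this algebra, of even dimension $\nu_m\ge2$. By Theorem 9, $\mathbb F=\mathbb R$ and $m=2$.

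The hypothesis on $V$ now gives $r\ge5$. So the minors of orders one, two, and three are proper, and hence positive. As $\nu_2>0$, this contradicts Lemma 12.

The last assertion follows from Example 2. □

**Remark.** On the algebras of Theorem 11, the self-adjoint transformations with positive proper principal minors form a convex cone, since the inequalities in (ii) are linear in $L$.

## 6. Negative eigenvalues and Sylvester's criterion

Define
$$\mathcal I(V):=\{\nu(L): L\text{ is self-adjoint on }V\text{ and has the positive }\mathbf{PM}\text{-property}\}.$$
This set contains $0$, and Sylvester's criterion holds on $V$ exactly when $\mathcal I(V)=\{0\}$.

**Theorem 13.**

(a) *If $V$ is simple and not isomorphic to $\mathcal S^3$ or $\mathcal S^4$, then $\mathcal I(V)$ consists of all even integers $k$ with $0\le k\le h(V)$.*

(b) $\mathcal I(\mathcal S^3)=\{0,4\}$ *and* $\{0,2,6\}\subseteq\mathcal I(\mathcal S^4)\subseteq\{0,2,4,6,8\}$.

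(c) *For any two Euclidean Jordan algebras $V_1$ and $V_2$,*
$$\mathcal I(V_1\times V_2)=\{k_1+k_2:k_1\in\mathcal I(V_1),\ k_2\in\mathcal I(V_2)\}.$$

**Proof.** In any algebra, let $k$ be even with $2\le k\le h(V)$. Choose a $k$-dimensional subspace $W$ with no nonzero singular element, and apply Lemma 5 with $M=-I$. This shows that $k\in\mathcal I(V)$.

(a) Conversely, let $L$ be self-adjoint with the positive **PM**-property. Then $\nu(L)$ is even. By Theorem 11, the negative spectral subspace of $L$ contains no nonzero singular element. So $\nu(L)\le h(V)$.

(b) Consider such an $L$ on $\mathcal S^3$. If $\nu_2=0$, the argument in (a) gives $\nu(L)\le h(\mathcal S^3)=1$, so $\nu(L)=0$. If $\nu_2>0$, then $\nu(L)=4$ by Lemma 12, and this value occurs in Example 2.

On $\mathcal S^4$, the value $2$ occurs because $h(\mathcal S^4)=3$, and the value $6$ occurs in Example 2. Every value is even. It is also less than $\dim\mathcal S^4=10$, since $q$ is positive at primitive idempotents.

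(c) The idempotents of $V_1\times V_2$ are the pairs $(c_1,c_2)$ of idempotents, with corresponding subalgebras $(V_1)_{c_1}\times(V_2)_{c_2}$. So direct sums of transformations give the inclusion $\supseteq$.

For the reverse inclusion, write a self-adjoint $L$ with the positive **PM**-property as
$$L=\begin{bmatrix}A&C\\C^*&D\end{bmatrix}.$$
Then $A$ has the positive **PM**-property on $V_1$. Put $S=D-C^*A^{-1}C$, and let $e'$ be the unit of $V_1$. For a nonzero idempotent $c\in V_2$, the Schur complement of $A$ in $L[(e',c)]$ is $S[c]$. Therefore
$$\det L[(e',c)]=\det A\cdot\det S[c].$$
So $S$ has the positive **PM**-property on $V_2$. Since $L$ is congruent to $A\oplus S$, we have $\nu(L)=\nu(A)+\nu(S)$. □

We can now answer the question posed in the Introduction.

**Theorem 14.** *For a Euclidean Jordan algebra $V$, the following are equivalent:*

(i) *Every self-adjoint transformation on $V$ with the positive* **PM**-*property is strongly monotone.*

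(ii) *Every self-adjoint transformation on $V$ with the positive* **PM**-*property has the* **P**-*property.*

(iii) *Every simple summand of $V$ has odd rank and is not isomorphic to $\mathcal S^3$.*

*On such an algebra, for self-adjoint transformations,*
$$\text{positive }\mathbf{PM}=\text{strong monotonicity}=\text{order }\mathbf P=\text{Jordan }\mathbf P=\mathbf P=\mathbf{GUS}=\text{Lipschitzian }\mathbf{GUS}.$$

**Proof.** By Theorem 13(c), condition (i) holds for $V$ if and only if it holds for every simple summand. A simple algebra of even rank has $2\in\mathcal I(V)$, and $4\in\mathcal I(\mathcal S^3)$. Every other simple algebra has $h(V)=1$, and so $\mathcal I(V)=\{0\}$ by Theorem 13(a). Thus (i) and (iii) are equivalent. The remaining assertions follow from Theorem 2(b), since strong monotonicity implies the positive **PM**-property. □

The table lists the first few cases.

| $r$ | $\mathcal I(\mathcal S^r)$ | $\mathcal I(\mathcal H_r)$ | $\mathcal I(\mathcal Q_r)$ |
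|---|---|---|---|
| 2 | 0, 2 | 0, 2 | 0, 2, 4 |
| 3 | 0, 4 | 0 | 0 |
| 4 | 0, 2, 6 (4 and 8 undecided) | 0, 2, 4 | 0, 2, 4, 6 |
| 5 | 0 | 0 | 0 |
| 6 | 0, 2 | 0, 2 | 0, 2, 4 |
| 7 | 0 | 0 | 0 |
| 8 | 0, 2, 4 | 0, 2, 4, 6 | 0, 2, 4, 6 |

## 7. Transformations that are not self-adjoint

For matrices, conditions (1) and (3) of the Introduction are equivalent even without symmetry. One may therefore ask whether self-adjointness can be dropped from Theorem 14(ii). This is possible only in the classical case.

**Theorem 15.** *The positive* **PM**-*property implies the* **P**-*property for all linear transformations on $V$ if and only if $K$ is polyhedral.*

**Proof.** Sufficiency is Theorem 2(c). Suppose that $K$ is not polyhedral. Then a Jordan frame $\{e_1,\dots,e_r\}$ does not span $V$. By the Peirce decomposition, after renumbering, there is $y\ne0$ with
$$e_1\circ y=e_2\circ y=\tfrac12y.$$
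Put $x=e-2e_2$. Then $x^2=e$ and $x\circ y=0$, so $x$ and $y$ are orthogonal and
$$(\alpha x+\beta y)^2=\alpha^2e+\beta^2y^2.$$
Hence every singular element of $W=\operatorname{span}\{x,y\}$ is a multiple of $y$.

In the orthonormal basis $x/\|x\|,\ y/\|y\|$ of $W$, let
$$M=\begin{bmatrix}-3&2\\-2&1\end{bmatrix}.$$
Then $\langle M(y),y\rangle>0$ and $\det M=1$. By Lemma 5, $M$ extends to a transformation $L$ on $V$ with the positive **PM**-property. But $-1$ is an eigenvalue of $M$, and hence of $L$. By Theorem 2(a), $L$ does not have the **P**-property. □

## Concluding remarks

We have determined all Euclidean Jordan algebras on which Sylvester's criterion holds. We have also found the possible numbers of negative eigenvalues of a self-adjoint transformation with positive principal minors, on every algebra without a summand $\mathcal S^4$. We have not decided whether $4$ and $8$ belong to $\mathcal I(\mathcal S^4)$; this does not affect Theorem 14.

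On a simple algebra, if no principal minor of $L$ vanishes, then the sign of a minor depends only on its order. It would be interesting to know which sequences of signs occur for self-adjoint $L$.
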